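\documentclass[a4paper,11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\loopt}{{\scriptstyle\mathrm{LOOP}}}
\newcommand{\stemt}{{\scriptstyle\mathrm{STEM}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NT}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\LIM}{LIM}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Rotating Geometric Series as Nontermination Arguments\\ for Linear Lasso Programs over the Reals}
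\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend geometric nontermination arguments by a finite prefix and by a phase that rotates on a torus.
We consider linear lasso programs over the reals, with nondeterministic updates and with strict or nonstrict inequalities.
We prove that every infinite run of the loop is a pointwise limit of runs represented by such arguments.
Hence a lasso program has an argument whenever its stem reaches the relative interior of the set of nonterminating states.
Both statements remain true if all runs are required to be bounded, or to be $O(t^d\lambda^t)$.
For loops with rational coefficients and nonstrict inequalities, we obtain an algorithm that decides termination from every rational state outside the relative boundary of that set.
An example shows that from the boundary there need not be any linear recurrent run.
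\end{abstract}

\section{Introduction}

A proof of nontermination has to describe an infinite execution by finite means.
For linear lasso programs this can be done with a recurrence set~\cite{GHMRX08} or, more explicitly, with the \emph{geometric nontermination arguments} of Leike and Heizmann~\cite{LH14}.
They showed that such an argument exists under three hypotheses: some infinite execution is bounded, all inequalities are nonstrict, and the program has no stem.

The first hypothesis has since been removed by allowing several rates.
Termination of deterministic loops was already known to be decidable~\cite{Tiwari04,Braverman06}.
Complete classes of witnesses were found for deterministic loops with nonnegative eigenvalues~\cite{LH18} and for nondeterministic loops with two variables~\cite{GLOW24}.
Karimov, Ouaknine and Worrell~\cite{KOW26} then proved that every nonterminating loop with nonstrict inequalities has an execution $\sum_j\lambda_j^tp_j(t)$ with real rates $\lambda_j\ge1$ and polynomials $p_j$, and that termination over the reals is decidable.
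The problem is in fact coNP-complete~\cite{WT26,ZZG26}.

All these completeness theorems let the witness choose its initial state, and a stem takes that choice away.
Termination from a given state includes the Positivity Problem for linear recurrences, whose decidability is a long-standing question~\cite{OW14}.
For linear recurrences one therefore studies instances away from the boundary~\cite{Neumann21,ABGV22}.
Nondeterminism adds a more basic difficulty: the executions from a given state need not have any closed form.
Control theory approximates the set of nonterminating states from inside under hypotheses such as compactness, controllability or interiority conditions~\cite{RT16,LO22}.

We treat arbitrary linear lasso programs over the reals.
We define \emph{rotating geometric nontermination arguments} and prove the following, where $\NT$ is the convex set of states from which the loop can run forever.
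\begin{itemize}
\item Every infinite run of the loop is a pointwise limit of runs represented by arguments (Theorem~\ref{thm:density}). The loop may be nondeterministic and unbounded, and may contain strict inequalities.
\item A lasso program has an argument if its stem reaches the relative interior of $\NT$. In particular, arguments are complete for stems with open range. The same holds within the class of bounded runs, and within each class $O(t^d\lambda^t)$ (Theorem~\ref{thm:complete}). The relative boundary cannot be included (Example~\ref{ex:boundary}).
\item For rational coefficients and nonstrict inequalities, a single algorithm decides termination from every rational state outside the relative boundary of $\NT$ (Corollary~\ref{cor:decide}).
\end{itemize}
Thus runs in closed form do not merely exist: they are dense among all runs.
This is an analogue, for linear difference inequalities, of Malgrange's approximation theorem for equations with constant coefficients~\cite{Malgrange56}.

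Our proof sorts the inequalities by the growth of their slack, as do~\cite{KOW26,WT26}.
From Wang and Tan~\cite[Section~3]{WT26} we take the passage from poles of parametric linear programs to solutions, and two estimates that are marked below.
The main new step is to splice a given run into a tail in closed form.
It rests on a computation of boundary terms at infinity (Lemma~\ref{lem:boundary}).

\section{Preliminaries}

\begin{definition}[Linear lasso program]
A \emph{linear lasso program} is a pair $P=(\stemt,\loopt)$ of relations on $\R^n$.
Each is given by finitely many inequalities $A_i\binom{x}{x'}\le b_i$ or $A_i\binom{x}{x'}<b_i$ with real coefficients.
We write $S$ for the range of $\stemt$.
If $\stemt$ is $true$, then $P$ is a \emph{linear loop program}.
\end{definition}

\begin{definition}[Run]
A \emph{run} is an infinite sequence $(x_t)_{t\ge0}$ with $(x_t,x_{t+1})\in\loopt$ for all $t$.
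It is an \emph{infinite execution} of $P$ if $x_0\in S$; we omit the state before the stem.
The set of initial states of runs is $\NT$.
For $d\in\N$ and $\lambda>0$, the set of initial states of runs with $x_t=O(t^d\lambda^t)$ is $\NT_{d,\lambda}$.
\end{definition}

These sets are convex, and $\NT_{0,1}$ corresponds to bounded runs.

We append a coordinate $\xi$ to the state and identify $x$ with $(x,1)$.
The \emph{slack} of the $i$-th inequality of $\loopt$ is the linear form $\ell_i=b_i\xi-A_i\binom{x}{x'}$.
We add the nonstrict rows $\pm(\xi'-\xi)$ and the strict row $\xi$.
For a vector $s$ of slacks, $s\unrhd0$ means that $s\ge0$ and that $s_i>0$ in the strict rows.
A sequence in $\R^{n+1}$ is \emph{admissible} if $\ell(x_t,x_{t+1})\unrhd0$ for all $t$.
The admissible sequences are exactly the positive multiples of runs.

Sequences are indexed by $\N=\{0,1,\dots\}$ unless we say otherwise, and we write both $x_t$ and $x(t)$.
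Let $\sigma$ be the shift, $(\sigma x)(t)=x(t+1)$.
A polynomial matrix $Q(z)$ acts on sequences as $Q(\sigma)$, and we abbreviate $Q(\sigma)x$ to $Qx$.
The slack sequence of $x$ is then $Hx$ for a matrix $H$ of degree at most one.
With the maximum norm $|\cdot|$, put
\[
\rate(x)=\limsup_{t\to\infty}|x(t)|^{1/t},\qquad \|x\|_\Lambda=\sup_t\Lambda^{-t}|x(t)|,\qquad \br t=1+t .
\]
Polynomial matrices do not increase rates and are continuous for $\|\cdot\|_\Lambda$.
A sequence is \emph{positive} if all its terms are positive.
It is \emph{linear recurrent} if for all large $t$ it equals a finite sum $\sum_\alpha p_\alpha(t)\alpha^t$ with polynomials $p_\alpha$ and $\alpha\in\C\setminus\{0\}$.

\begin{definition}[Tame run]
A real linear recurrent sequence $s$ is \emph{definite} if it is eventually zero, or if there are $c,C,\lambda>0$ and $d\in\N$ with $ct^d\lambda^t\le s(t)\le Ct^d\lambda^t$ for all large $t$.
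A run is \emph{tame} if it is linear recurrent and all its slack sequences are definite.
\end{definition}

Sums of definite sequences are definite, so the tame runs form a convex set.

\section{Rotating Geometric Nontermination Arguments}

A \emph{phase group} is a set
\[
G=\{w\in\C^r : |w_1|=\dots=|w_r|=1,\ w_1^{\gamma_1}\cdots w_r^{\gamma_r}=1\text{ for all }\gamma\in\Gamma\}
\]
with $\Gamma\subseteq\Z^r$ finite.
It is a compact group under coordinatewise multiplication, with identity $\one$.

\begin{definition}\label{def:arg}
A \emph{rotating geometric nontermination argument} for $P$, or \emph{argument} for short, consists of states $x_0,\dots,x_T$, a phase group $G$, and data $\omega$, $\vec y_1,\dots,\vec y_k$, $\lambda_1,\dots,\lambda_k$ that satisfy the following conditions, where $\vec y_0=0$.
\begin{description}
\item[(domain)] $\omega\in G$, each $\lambda_j>0$, and each $\vec y_j\colon\C^r\to\R^{n+1}$ is affine over $\R$.
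\item[(init)] $x_0\in S$, $(x_t,x_{t+1})\in\loopt$ for $t<T$, and $\vec y_k(\one)=(x_T,1)$.
\item[(point)] $\ell\big(\vec y_k(w),\ \lambda_k\vec y_k(\omega w)+\vec y_{k-1}(\omega w)\big)\unrhd0$ for all $w\in G$.
\item[(ray)] $\ell\big(\vec y_j(w),\ \lambda_j\vec y_j(\omega w)+\vec y_{j-1}(\omega w)\big)\ge0$ for all $w\in G$ and $1\le j<k$.
\end{description}
The \emph{shape} of the argument is $(T,k,r,\Gamma)$. The argument is \emph{rotation-free} if $r=0$.
\end{definition}

The arguments of~\cite{LH14} are those with $T=r=0$, $k=2$ and $\lambda_2=1$.
The chained form of (ray) comes from~\cite{LH18}.
For a program with rational coefficients, the existence of an argument of a given shape is a first-order sentence over the reals, so it is decidable~\cite{Tarski51}.

\begin{theorem}[Soundness]\label{thm:sound}
Given an argument for $P$, define $c(0)=(0,\dots,0,1)\in\R^k$ and $c_j(t+1)=\lambda_jc_j(t)+c_{j+1}(t)$, where $c_{k+1}=0$. Then
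\[
(x_{T+t},1)=\sum_{j=1}^kc_j(t)\,\vec y_j(\omega^t)\qquad(t\ge0)
\]
continues $x_0,\dots,x_T$ to a linear recurrent infinite execution of $P$.
\end{theorem}
\begin{proof}
The sum at time $t+1$ equals $\sum_jc_j(t)\big(\lambda_j\vec y_j+\vec y_{j-1}\big)(\omega^{t+1})$.
Hence the slack of step $T+t$ is the combination, with coefficients $c_j(t)$, of the vectors in (point) and (ray) at $w=\omega^t$.
Since $c_j(t)\ge0$ and $c_k(t)=\lambda_k^t>0$, the sequence is admissible.
Its last coordinate is $1$ by (init), and it is a sum of products of linear recurrent sequences.
\end{proof}

\begin{example}\label{ex:running}
The following loop rotates $(a,b)$ and pays for $|a|$ from a budget $c$:
\[
a'=\tfrac35a-\tfrac45b,\quad b'=\tfrac45a+\tfrac35b,\quad c\ge0,\quad c'\le2(c-a),\quad c'\le2(c+a).
\]
For the initial state $(1,0,2)$, take $T=0$, $k=1$, $\lambda_1=1$, the unit circle $G$, $\omega=(3+4\mathrm i)/5$ and $\vec y_1(w)=(\re w,\im w,2,1)$.
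This is an argument.
No state with $(a,b)\ne0$ has a rotation-free argument.
Indeed $a_t$ changes sign infinitely often, which an exponential polynomial with positive rates cannot do.
\end{example}

\begin{lemma}\label{lem:tame}
Every tame infinite execution is represented by an argument as in Theorem~\ref{thm:sound}.
\end{lemma}
\begin{proof}
Let $\omega$ list the numbers $\alpha/|\alpha|$ of the closed form of $(x_t,1)$, and let $G$ be the closure of the powers of $\omega$.
By Kronecker's theorem $G$ is a phase group, and every tail of $(\omega^t)$ is dense in it.
For large $t$ we have $(x_t,1)=X(t,\omega^t)$, where $X(t,w)=\sum_{\lambda,d}t^d\lambda^tY_{\lambda,d}(w)$ with $\lambda>0$ and real-linear maps $Y_{\lambda,d}$.
For each row write
\[
L_i(t,w)=\ell_i\big(X(t,w),X(t+1,\omega w)\big)=\sum_{\lambda,d}t^d\lambda^ta_{\lambda,d}(w)\qquad(w\in G).
\]
If $L_i\ne0$, take the lexicographically largest $(\lambda,d)$ such that $a_{\lambda,d}$ does not vanish identically on $G$.
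The limit points of $L_i(t,\omega^t)/(t^d\lambda^t)$ are the values of $a_{\lambda,d}$ on $G$.
As the slack is definite, all these values are positive.
For a strict row, $L_i\neq0$.

Let $\lambda_1\ge\dots\ge\lambda_k$ list the rates of $X$, each repeated more often than the largest degree in $X$.
Put $X_j=\prod_{l>j}(\sigma-\lambda_l)X$, where $\sigma$ acts on $t$ only.
Then $X_0=0$ and $\sigma X_j=\lambda_jX_j+X_{j-1}$.
Apply the same factors to $L_i$, smallest rate first.
A factor with $\lambda_l<\lambda$ multiplies the leading term by $\lambda-\lambda_l>0$.
When a factor with $\lambda_l=\lambda$ is reached, all smaller rates have been annihilated.
Such a factor either lowers the degree and multiplies the leading coefficient by a positive number, or leaves zero.
So every $\prod_{l>j}(\sigma-\lambda_l)L_i$ is either zero or, by compactness, positive on all of $G$ for large $t$.
For large $T$, the maps $\vec y_j(w)=X_j(T,\omega^Tw)$ therefore satisfy Definition~\ref{def:arg}, and the recurrence for the $X_j$ shows that they represent the given execution.
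\end{proof}

\section{Arbitrary Infinite Executions}

We now show that tame runs are dense among all runs.
Until Section~\ref{sec:complete}, $Q$ and $H$ are arbitrary real polynomial matrices with $n$ columns, and $H_i$ is a row of $H$.

\subsection{Equations, Linear Programs and Transforms}

\begin{lemma}[Equations]\label{lem:eq}\leavevmode
\begin{enumerate}[(a)]
\item If $Qx$ has rate at most $\lambda<\infty$, or is polynomially bounded, then $Qx=Qx'$ for a sequence $x'$ with the same property.
\item There are polynomial matrices $R,R'$ with $QR=0$ such that $\tau=x-RR'x$ is linear recurrent whenever $Qx=0$.
In that case the sequences
\[
x^{[T]}=\tau+R(1_{t<T}\,R'x)
\]
are linear recurrent, satisfy $Qx^{[T]}=0$, and have rate at most $\rate(x)$.
As $T\to\infty$, they agree with $x$ on arbitrarily long prefixes and converge to $x$ in $\|\cdot\|_\Lambda$ for every $\Lambda>\rate(x)$.
\end{enumerate}
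\end{lemma}
\begin{proof}
Take a Smith normal form $Q=U\Sigma V$, where $\Sigma$ is diagonal and $U,V$ have polynomial inverses.
For (a), after factoring the entries of $\Sigma$ and taking real parts at the end, it suffices to solve $(\sigma-\alpha)u=f$ within the given class.
Use $u(t)=\sum_{j<t}\alpha^{t-1-j}f(j)$ if $|\alpha|\le\lambda$, and $u(t)=-\sum_{j\ge t}\alpha^{t-1-j}f(j)$ otherwise, with $\lambda=1$ in the polynomial case.

For (b), let $R'$ consist of the rows of $V$, and $R$ of the columns of $V^{-1}$, that belong to zero columns of $\Sigma$.
Each remaining coordinate of $Vx$ is annihilated by a nonzero polynomial, so $\tau$ is linear recurrent.
The other claims follow from $x-x^{[T]}=R(1_{t\ge T}\,R'x)$.
\end{proof}

Fix $z_0\in\R\cup\{+\infty\}$ and one side of $z_0$.
The sign near $z_0$ on that side makes $\R(z)$ an ordered field.
Farkas' lemma, linear programming duality and Tucker's theorem~\cite{Tucker56} hold over every ordered field.
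Each yields finitely many identities and inequalities, and these remain true for all real $z$ close enough to $z_0$ on the chosen side.
We use the following two consequences.
\begin{description}
\item[(LP)] Suppose a linear program over $\R(z)$ is feasible for all real $z$ near $z_0$.
Then it has either a recession direction over $\R(z)$ that improves the objective, or a solution over $\R(z)$ that is optimal for all $z$ near $z_0$.
\item[(T)] There are a polynomial vector $h$, polynomials $q_i$ and a polynomial row $q'$ with $Qh=0$ and $\sum_iq_iH_i=q'Q$ such that, for each $i$, one of $H_ih$ and $q_i$ is positive near $z_0$ and the other is zero.
\end{description}

For a sequence of rate at most $1$, let $\hat u(z)=\sum_{t\ge0}u(t)z^{-t-1}$ for $|z|>1$.
Then $Q(z)\hat u(z)-\widehat{Qu}(z)$ is a polynomial.
For a rational function $F$ and $\zeta\ne0$, let $\Res_\zeta F$ be the sequence whose $t$-th term is the residue of $F(z)z^t$ at $\zeta$.
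A pole of order $d+1$ gives $\zeta^t$ times a polynomial of degree $d$, and $Q\Res_\zeta F=\Res_\zeta(QF)$.

The next lemma assigns a component of frequency $\zeta$ to an arbitrary sequence.
Let $\LIM$ be the limit along a fixed ultrafilter on $(0,1)$ that converges to $0$, in the variable $\rho$.

\begin{lemma}[Components]\label{lem:proj}
For each $|\zeta|=1$ there is a linear map $\Pi_\zeta$ from complex sequences of rate at most $1$ to sequences $\zeta^tp(t)$, with $p$ a polynomial, that commutes with $\sigma$ and has the following properties. Here $z=\zeta(1+\rho)$.
\begin{enumerate}[(a)]
\item If $F$ is rational and $\LIM\rho\,(\hat u(z)-F(z))=0$, then $\Pi_\zeta u=\Res_\zeta F$.
In particular $\Pi_\zeta u=0$ if $u$ is absolutely summable.
\item If $d\in\N$ and $\sum_{t\le T}|u(t)|=O(T^{d+1})$, then $\deg p\le d$, and the coefficient of $t^d$ in $p$ is
$\frac1{d!}\LIM\rho^{d+1}\sum_bu(b)z^{-b}$.
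\end{enumerate}
\end{lemma}
\begin{proof}
Let $M$ be the $\C[z]$-module of complex functions of $\rho$, modulo those $F$ with $\LIM\rho F=0$.
Constants vanish in $M$, so $u\mapsto\hat u\in M$ turns $\sigma$ into multiplication by $z$.
A rational function vanishes in $M$ exactly when it has no pole at $\zeta$.
The rational functions thus form a divisible submodule on which $\Res_\zeta$ is well defined.
Over a principal ideal domain a divisible submodule is a direct summand.
Choose a module projection $L$ onto it and put $\Pi_\zeta u=\Res_\zeta L\hat u$. This gives (a).

In (b) the limit $c=\LIM\rho^{d+1}\sum_bu(b)z^{-b}$ is finite.
Part (a) applies to $(\sigma-\zeta)^du$ with $F=c\,\zeta^d/(z-\zeta)$.
Hence $(\sigma-\zeta)^d\Pi_\zeta u=c\,\zeta^{t+d}$, which says that the $d$-th difference of $p$ is $c$.
\end{proof}

We apply $\Pi_\zeta$ to vectors coordinatewise, and to sequences on $\Z$ through their restriction to $\N$.

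\subsection{Boundary Terms at Infinity}

By duality, an obstruction to splicing two sequences is a sequence of multipliers $y$ that annihilates all finitely supported solutions.
We show that such an obstruction sees only finitely many components.
The series $\sum_t y(t)\cdot e(t)$ below is not assumed to converge.

\begin{lemma}[Boundary term]\label{lem:boundary}
Let $u\colon\Z\to\R^n$ be polynomially bounded with $Qu=0$ on $\Z$, and let $e=Hu$.
Let $y$ be a real vector sequence with $\sum_{t\ge0}y(t)\cdot Hf(t)=0$ for every finitely supported $f\colon\N\to\R^n$ with $Qf=0$.
Suppose the rows of $H$ are partitioned into $I_+$ and $I_-$, and that for some integers $d_i\ge0$ and $m_i\ge1$,
\begin{align*}
\sum_{0\le t\le T}|e_i(t)|&=O(T^{d_i+1}),&\sum_{t\ge0}\br t^{d_i}|y_i(t)|&<\infty&&(i\in I_+),\\
\sum_{t\ge0}\br t^{m_i-1}|e_i(t)|&<\infty,&\sum_{0\le t\le T}|y_i(t)|&=O(T^{m_i})&&(i\in I_-).
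\end{align*}
Then only finitely many of the numbers $b_\zeta=\sum_{t\ge0}y(t)\cdot\Pi_\zeta e(t)$, $|\zeta|=1$, are nonzero, and $\sum_\zeta b_\zeta$ is a limit point of $\sum_{0\le t<T}y(t)\cdot e(t)$ as $T\to\infty$.
\end{lemma}
\begin{proof}
The series $b_\zeta$ converge absolutely by Lemma~\ref{lem:proj}. For $a\in\N$ and $k\in\Z$ put
\[
\varphi_a(k)=\sum_{0\le t<a}y(t)\cdot e(t+k).
\]

\emph{Step 1: bounded rank.}
Let $D\ge1$ bound the degrees of $Q$ and $H$, and let $N=nD$.
If $Qf=0$ on $\N$ and $f$ vanishes on $[a,a+D)$, then $1_{t<a}f$ is a finitely supported solution, so $\sum_{t<a}y(t)\cdot Hf(t)=0$.
On the solutions of $Qf=0$, this sum is therefore a linear function of $f(a),\dots,f(a+D-1)$.
Taking $f=\sigma^ku$, we obtain vectors $p_a,U_b\in\R^N$ with
\begin{equation}\label{eq:rank}
\varphi_a(k)=p_a\cdot U_{a+k}.
\end{equation}

\emph{Step 2: convergence in the mean.}
Let $T\ge4$ range over the powers of two, let $B_T=[T,2T)\cap\Z$, and put
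\[
\beta_T=\frac1T\sum_i\ \sum_{T\le t<5T}|y_i(t)|\sum_{T/4\le b<8T}|e_i(b)| .
\]
The hypotheses give $\sum_T\beta_T<\infty$.
We use the following bound: a real square matrix $M$ whose absolute row sums are at most $C$ satisfies
\begin{equation}\label{eq:trace}
\sum_a|M(a,a)|\le C\operatorname{rank}M .
\end{equation}
Indeed, after changing the signs of some rows, the left side is the trace.
There are at most $\operatorname{rank}M$ nonzero eigenvalues, each of modulus at most $C$.

Fix $-T/2\le k\le2T$ and $0\le h<3T$.
For $a,b$ in the same quarter of $B_T$ put
\[
M(a,b)=\varphi_{a+h}(k+b-a)-\varphi_a(k+b-a)=\sum_{a\le t<a+h}y(t)\cdot e(t+k+b-a).
\]
This matrix has rank at most $2N$ by \eqref{eq:rank}, and its absolute row sums are at most $T\beta_T$.
Applying \eqref{eq:trace} to the four quarters gives
$\sum_{a\in B_T}|\varphi_{a+h}(k)-\varphi_a(k)|\le8NT\beta_T$.
Summing over $h$, the mean of $|\varphi_{a'}(k)-\varphi_a(k)|$ over $(a,a')\in B_T\times B_{2T}$ is at most $12N\beta_T$.
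Hence the means of $\varphi_a(k)$ over the blocks $B_T$ converge to a number $\psi(k)$, and
\begin{equation}\label{eq:mean}
\frac1T\sum_{a\in B_T}|\varphi_a(k)-\psi(k)|\le\eta_T:=12N\sum_{T'\ge T}\beta_{T'}\qquad(-T/2\le k\le2T).
\end{equation}
Here $\eta_T\to0$. In particular $\psi(0)$ is a limit point of $\varphi_a(0)$.

\emph{Step 3: the form of $\psi$.}
By \eqref{eq:mean}, for fixed $k$ and $\varepsilon>0$ the set of $a$ with $|\varphi_a(k)-\psi(k)|>\varepsilon$ has density zero.
So every finite submatrix of $(\psi(k+l))_{k,l\in\Z}$ is a limit of matrices with entries $\varphi_{a-l}(k+l)=p_{a-l}\cdot U_{a+k}$, and has rank at most $N$.
The shifts of $\psi$ therefore span a finite-dimensional space, and $\psi$ is a finite sum of terms $\psi_\zeta(k)=q_\zeta(k)\zeta^k$ on $\Z$, with polynomials $q_\zeta$.
Since $y$ and $e$ are polynomially bounded, \eqref{eq:mean} with $T$ comparable to $|k|$ shows that $\psi$ is polynomially bounded in both directions.
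Hence all these $\zeta$ have modulus one.
By Lemma~\ref{lem:proj}(a), $\Pi_\zeta\psi=\psi_\zeta$ for every $|\zeta|=1$, where absent terms are zero.
It remains to show that $\Pi_\zeta\psi(0)=b_\zeta$.

\emph{Step 4: the components of $\psi$.}
For $k\ge0$ define $\nu$ by
\begin{equation}\label{eq:nu}
\psi(k)=\sum_{i\in I_+}\ \sum_{0\le a<k}y_i(a)e_i(a+k)+\nu(k).
\end{equation}
For $k\in B_T$, \eqref{eq:mean} gives $|\psi(k)-\varphi_k(k)|\le\eta_T+\sum_{t\in B_T}|y(t)\cdot e(t+k)|$.
The sum of this over $k\in B_T$ is at most $T(\eta_T+\beta_T)$.
A row $i\in I_-$ contributes to the numbers $\varphi_k(k)$, $k\in B_T$, a total absolute value of at most $O(T^{m_i})\sum_{b\ge T}|e_i(b)|=o(T)$.
Thus $\sum_{k<T}|\nu(k)|=o(T)$, and $\hat\nu(z)=o(1/\rho)$ for $z=\zeta(1+\rho)$ and $\rho\downarrow0$.

Fix $i\in I_+$ and write $d=d_i$.
The transform of the $i$-th term in \eqref{eq:nu} is
\begin{equation}\label{eq:term}
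\sum_{a\ge0}y_i(a)\,z^a\sum_{b>2a}e_i(b)z^{-b-1}.
\end{equation}
Let $[z^a]=\zeta^a\sum_{j\le d}\binom aj\rho^j$ be the Taylor polynomial of order $d$ of $z^a$ at $\zeta$.
Then $Y_i(z)=\sum_ay_i(a)[z^a]$ is a polynomial in $z$, because its coefficients converge absolutely.
The difference between \eqref{eq:term} and $Y_i(z)\hat e_i(z)$ is at most $\sum_a|y_i(a)|R_a$ in modulus, where
\[
R_a=\big|z^a-[z^a]\big|\sum_{b>2a}|e_i(b)||z|^{-b}+\big|[z^a]\big|\sum_{0\le b\le2a}|e_i(b)||z|^{-b}.
\]
For the first summand we use
\[
\big|z^a-[z^a]\big|\le(\br a\rho)^d\min\{1,\br a\rho\}\,|z|^a,\qquad
\sum_{b>2a}|e_i(b)||z|^{a-b}\le\sum_{b\ge0}|e_i(b)||z|^{-b/2}=O(\rho^{-d-1}).
\]
The second summand is $O(\br a^{d+1})$ if $\br a\rho\le1$, and $O((\br a\rho)^d\rho^{-d-1})$ otherwise.
Altogether $\rho R_a=O(\br a^d\min\{1,\br a\rho\})$, uniformly in $a$ and $\rho$.
By dominated convergence the difference is $o(1/\rho)$.

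Lemma~\ref{lem:proj}(a) now gives $\Pi_\zeta\psi=\sum_{i\in I_+}Y_i(\sigma)\Pi_\zeta e_i$.
Since $(\sigma-\zeta)^{d_i+1}$ annihilates $\Pi_\zeta e_i$, the operator $\sigma^a$ acts on it as its Taylor polynomial does.
So $Y_i(\sigma)\Pi_\zeta e_i=\sum_ay_i(a)\sigma^a\Pi_\zeta e_i$.
For $i\in I_-$ we have $\Pi_\zeta e_i=0$.
Evaluating at $0$ gives $\Pi_\zeta\psi(0)=b_\zeta$.
\end{proof}

\subsection{Slacks of a Single Rate}

In the next lemma, the sequences $E_i$ stand for the part of a run that belongs to smaller rates.

\begin{lemma}[One rate]\label{lem:one}
Let $0<\mu<\lambda<\Lambda$, $Qv=0$ and $\rate(v)\le\lambda$.
Suppose that each $s_i=H_iv+E_i$ is positive, with $\rate(s_i)=\lambda$ and $\rate(E_i)<\mu$.
Then $v$ is a limit in $\|\cdot\|_\Lambda$ of linear recurrent sequences $\tilde v$ such that $Q\tilde v=0$, each $H_i\tilde v+E_i$ is positive, and each $H_i\tilde v$ is definite of rate greater than $\mu$.
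\end{lemma}
\begin{proof}
Dividing the sequences by $\lambda^t$ and substituting $\lambda z$ for $z$, we may assume $\lambda=1$.
Let $I_-$ be the set of rows with $\sum_ts_i(t)<\infty$.
The letter $K$ denotes constants that do not depend on the parameters $\delta$, $\varepsilon$ and $\kappa$ below.
Steps 1 and 2 construct solutions that add slack, Steps 3 and 4 splice with a small error, and Step 5 absorbs the error.

\emph{Step 1: margins for nonsummable rows} (following~\cite[Section~3]{WT26}).
For $z\downarrow1$ consider the constraints
\[
Q(z)X=Q(z)\hat v(z),\qquad H_i(z)X\ge-K\ \text{ for all } i,\qquad H_i(z)X\le K\ \text{ for }i\in I_- .
\]
All data are polynomials, and $X=\hat v(z)$ is feasible if $K$ is large.
For each $i\notin I_-$, maximize $H_iX$ by (LP).
Let $I_\infty$ be the set of rows for which the program is unbounded, and $I_+$ the set for which it has an optimal solution $X_i$.

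The sum $h_\infty$ of the recession directions satisfies $Qh_\infty=0$.
It has $H_ih_\infty>0$ just above $1$ for $i\in I_\infty$, and $H_ih_\infty=0$ for all other rows.

For $i\in I_+$ we have $H_iX_i\ge H_i\hat v\to\infty$, so $H_iX_i$ has a pole at $1$, of order $d_i+1$ say.
Evaluating at $z=1+1/T$ gives
\begin{equation}\label{eq:growth}
\sum_{t\le T}s_i(t)=O(T^{d_i+1})\qquad(i\in I_+).
\end{equation}
Let $g=\Res_1\sum_{j\in I_+}X_j$, which is a polynomial sequence.
For $i,j\in I_+$ we have $-K\le H_iX_j\le H_iX_i$, so $H_ig$ has degree $d_i$ and a positive leading coefficient.
Thus for some $c>0$ and $t_0$,
\begin{equation}\label{eq:g}
Qg=0,\qquad H_ig=0\ \ (i\in I_-),\qquad H_ig(t)\ge c\br t^{d_i}\ \ (i\in I_+,\ t\ge t_0).
\end{equation}

We next remove the rows $I_\infty$.
By \eqref{eq:growth} and Lemma~\ref{lem:eq}(a), $v=v'+v''$, where $v'$ is polynomially bounded and $v''$ is annihilated by $Q$ and by all $H_i$ with $i\notin I_\infty$.
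Write $v'=\tau+RR'v'$ as in Lemma~\ref{lem:eq}(b).
Split $\tau=\tau_0+\tau_1$, where $\rate(\tau_0)<1$ and $\tau_1$ is a sum of terms $p(t)\zeta^t$ with $|\zeta|=1$.
This splitting is unique, so $Q$ annihilates both parts.
Put $u=v'-\tau_0$.
Extending $\tau_1$ by its formula and $R'v'$ by zero makes $u$ a polynomially bounded solution of $Qu=0$ on $\Z$.
For $i\in I_+\cup I_-$ replace $E_i$ by $E_i+H_i\tau_0$, so that $s_i=H_iu+E_i$, and increase $\mu<1$ so that $\rate(E_i)<\mu$ still holds.

It suffices to find $d$ and, for all small $\varepsilon>0$, a linear recurrent $\tilde u$ that satisfies the conclusions for $Q$ and the rows $I_+\cup I_-$, with
\begin{equation}\label{eq:goal}
|\tilde u(t)-u(t)|\le K\varepsilon\br t^d .
\end{equation}
Indeed, fix $\theta\in(1,\Lambda)$ close to $1$ and put
\[
\tilde v=\tilde u+\tau_0+(v'')^{[T]}+\varepsilon'h_\infty(\theta)\theta^t .
\]
The sum of the first three terms has rate at most $1$, and it tends to $v$ in $\|\cdot\|_\theta$ as $\varepsilon\to0$ and $T\to\infty$.
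For any fixed $\varepsilon'>0$, the last term then gives the conclusions for the rows $I_\infty$.
The last two terms do not affect the other rows.

\emph{Step 2: margins for summable rows.}
We claim that there are integers $m_i\ge1$ with $\sum_t\br t^{m_i-1}s_i(t)<\infty$ for $i\in I_-$, and a vector $h$ over $\R(z)$ with $Qh=0$, such that as $z\to1$,
\begin{equation}\label{eq:h}
H_ih\sim c_i(1-z)^{m_i}\text{ with }c_i>0\ \ (i\in I_-),\qquad H_ih=O(|z-1|^{-d_i})\ \ (i\in I_+).
\end{equation}
Let $(Jf)(t)=\sum_{b\ge t}f(b)$.
Let $I_0\subseteq I_-$ consist of the rows with $\sum_tt^ms_i(t)<\infty$ for all $m$.
For $i\in I_-\setminus I_0$, let $m_i$ be the least $m\in\N$ for which this sum diverges.

Apply (T) to $Q$ and the rows $I_0$ for $z\uparrow1$.
We show that all $q_i$ vanish; compare~\cite[Lemma~7]{WT26}.
Otherwise write the nonzero ones as $(1-z)^{a_i}r_i(z)$ with $r_i(1)>0$, and take $a>\max a_i$.
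The sequences $f_i=J^{a-a_i}s_i\ge s_i$ are nonincreasing.
Applying $J^a$ to $\sum_iq_is_i=\sum_iq_iE_i$ gives $\sum_ir_i(\sigma)f_i=O(\mu^t)$.
For $f=\sum_ir_i(1)f_i$ and suitable $C>1$ and $D\ge1$, monotonicity then yields
\[
f(t)\le C\big(f(t)-f(t+D)\big)+O(\mu^t).
\]
So $f(t+D)\le(1-1/C)f(t)+O(\mu^t)$ and $f$ decays exponentially, contrary to $\rate(s_i)=1$.
Hence (T) gives a polynomial vector $h_0$ with $Qh_0=0$ and $H_ih_0>0$ just below $1$ for all $i\in I_0$.
Multiply $h_0$ by $(1-z)^m$, where $m\ge1$ exceeds the $m_i$ defined so far.
For $i\in I_0$, let $m_i$ be the order of the zero of $H_ih_0$ at $1$.

For $i\in I_-$ put $w_i=J^{m_i}H_iu$.
Then $\pi_i=H_i\hat u-(1-z)^{m_i}\hat w_i$ is a polynomial.
If $i\in I_0$, then $\hat w_i$ is bounded as $z\downarrow1$.
Otherwise $J^{m_i}s_i$ is positive, tends to zero and is not summable, so $\hat w_i\to\infty$ and $(z-1)\hat w_i\to0$.
By this and \eqref{eq:growth}, $(X,W)=(\hat u,\hat w)$ satisfies the following constraints just above $1$:
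\begin{gather*}
QX=Q\hat u,\qquad H_iX-(1-z)^{m_i}W_i=\pi_i\ \ (i\in I_-),\qquad |H_iX|\le K(z-1)^{-d_i-1}\ \ (i\in I_+),\\
|W_i|\le K\ \ (i\in I_0),\qquad 0\le W_i\le(z-1)^{-1}\ \ (i\in I_-\setminus I_0).
\end{gather*}
If $I_-=I_0$, take $h=h_0$. Otherwise apply (LP) to these constraints.
Minimizing $\sum_{i\in I_-\setminus I_0}W_i$ gives a solution $(X',W')$ over $\R(z)$ with $W'=o(1/(z-1))$, so $W'$ has no pole at $1$.
Maximizing each $W_i$ with $i\in I_-\setminus I_0$ and averaging the results gives a solution $(X'',W'')$ in which all these $W''_i$ have a simple pole with positive residue.
Then $h=h_0+(z-1)(X''-X')$ satisfies \eqref{eq:h}.

Scale $h$ so that all $c_i>1$.
Choose $\delta_0<1-\mu$ small. For $0<\delta\le\delta_0$ and $\theta=1-\delta$ define the linear recurrent sequence
\[
g_\delta=(\Res_\theta+\Res_1)\frac{h(z)}{z-\theta}.
\]
Suppose $F=(z-1)^{-j}F_0$ is a real rational function, with $j\ge0$ and $F_0$ regular on $[1-\delta_0,1]$.
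The residues of $F(z)z^t/(z-\theta)$ at $\theta$ and $1$ add up to the divided difference of $F_0(z)z^t$ at the $j+1$ nodes $\theta,1,\dots,1$.
By the mean value theorem this is $O(\br t^j)$, uniformly in $\delta$.
Fix $d\ge1$ so large that $u=O(t^{d-1})$, $g=O(t^d)$, and $h$ has a pole of order at most $d$ at $1$.
Then $Qg_\delta=0$, $|g_\delta(t)|\le K\br t^d$, and
\begin{equation}\label{eq:gdelta}
\begin{aligned}
H_ig_\delta(t)&=(H_ih)(1-\delta)\cdot(1-\delta)^t\ \ge\ \delta^{m_i}(1-\delta)^t&&(i\in I_-),\\
|H_ig_\delta(t)|&\le K\br t^{d_i}&&(i\in I_+).
\end{aligned}
\end{equation}

\emph{Step 3: tails in closed form.}
Fix $\varepsilon>0$.
A \emph{kernel} is a finite sum $\kappa(t)=\sum_{|\zeta|=1}\kappa_\zeta\zeta^t$ that is real and at least $-\varepsilon$ for all $t\in\Z$.
For every finite subset $Z$ of the unit circle, some kernel has $\kappa_\zeta=1$ for all $\zeta\in Z$.
This is the Bochner--Fej\'er construction.
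We may assume $Z$ is nonempty and closed under conjugation.
The abelian group generated by $Z$ has a finite subset $F$ with $|F\cap\zeta F|\ge(1-\varepsilon/|Z|)|F|$ for all $\zeta\in Z$, namely a large box times the torsion subgroup.
The nonnegative function $|\sum_{\alpha\in F}\alpha^t|^2/|F|$ has coefficients $|F\cap\zeta F|/|F|$, and we raise those with $\zeta\in Z$ to $1$.

For a kernel $\kappa$ put $u_\kappa=\re\sum_\zeta\kappa_\zeta\Pi_\zeta u$.
By Lemma~\ref{lem:proj}, this linear recurrent sequence satisfies $Qu_\kappa=0$, $u_\kappa=O(t^{d-1})$, and $H_iu_\kappa=0$ for $i\in I_-$.
For $i\in I_+$ the same lemma gives $H_iu_\kappa=O(t^{d_i})$ and
\[
H_iu_\kappa(t)=\frac{t^{d_i}}{d_i!}\,\LIM\rho^{d_i+1}\sum_{b\ge0}\kappa(t-b)s_i(b)(1+\rho)^{-b}+o(t^{d_i}).
\]
By \eqref{eq:growth} and $s_i>0$, the limit is at least $-K\varepsilon$.
So we can choose $T_\kappa\ge t_0$ such that for all $t\ge T_\kappa$,
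\begin{equation}\label{eq:tail}
\begin{gathered}
H_iu_\kappa(t)+E_i(t)\ge-K\varepsilon\br t^{d_i}\ \ (i\in I_+),\qquad
|E_i(t)|<\varepsilon H_ig_{\delta_0}(t)\ \ (i\in I_-),\\
|u_\kappa(t)-u(t)|\le\varepsilon\br t^d .
\end{gathered}
\end{equation}

\emph{Step 4: splicing.}
In this step, $H$ consists of the rows $I_+\cup I_-$ together with the rows of the identity matrix, which we count in $I_+$ with $d_i=d$.
We work in the vector space of finitely supported sequences $r$ with one coordinate for each row.
Let $\mathcal U$ be the set of those $r$ for which some $g'$ in the convex hull of the $g_\delta$ satisfies, for all $t$,
\begin{equation}\label{eq:U}
|r_i(t)|\le\varepsilon\br t^{d_i}\ \ (i\in I_+),\qquad|r_i(t)|\le\varepsilon H_ig'(t)\ \ (i\in I_-).
\end{equation}
This set is convex, symmetric and absorbing. Let
\[
\mathcal V=\operatorname{conv}\{1_{t<T}\,H(u-u_\kappa):\kappa\text{ a kernel},\ T\ge T_\kappa\}-\{Hf:f\text{ finitely supported},\ Qf=0\}.
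\]
Suppose $\mathcal U\cap\mathcal V=\emptyset$.
By the algebraic Hahn--Banach theorem, some linear functional is at most $1$ on $\mathcal U$ and at least $1$ on $\mathcal V$.
It has the form $r\mapsto\sum_ty(t)\cdot r(t)$, and it vanishes on the subspace of the $Hf$.
Test it on elements of $\mathcal U$ that have the signs of $y_i$ on $[0,T]$, using $g'=g_{1/T}$ for $i\in I_-$.
By \eqref{eq:gdelta} this gives the bounds on $y$ required in Lemma~\ref{lem:boundary}.
The bounds on $e=Hu$ hold by \eqref{eq:growth} and Step~2.
Choose a kernel with $\kappa_\zeta=1$ whenever $b_\zeta\ne0$.
Then $\sum_ty(t)\cdot Hu_\kappa(t)=\sum_\zeta b_\zeta$, so $0$ is a limit point of $\sum_{t<T}y(t)\cdot H(u-u_\kappa)(t)$.
But these sums are at least $1$ for $T\ge T_\kappa$, a contradiction.

Hence there is $r\in\mathcal U\cap\mathcal V$, say $r=\sum_j\alpha_j1_{t<T_j}H(u-u_{\kappa_j})-Hf$ with convex weights $\alpha_j$.
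The linear recurrent sequence $u^*=f+\sum_j\alpha_ju_{\kappa_j}$ satisfies $Qu^*=0$ and
\begin{equation}\label{eq:splice}
Hu^*=\sum_j\alpha_j\big(1_{t<T_j}\,Hu+1_{t\ge T_j}\,Hu_{\kappa_j}\big)-r .
\end{equation}

\emph{Step 5: absorbing the error.}
Let $g'$ belong to $r$ as in \eqref{eq:U}, let $\chi=\sum_j\alpha_j1_{t<T_j}$, and put
\[
\tilde u=u^*+\varepsilon(g'+g_{\delta_0}+K'g)
\]
with a constant $K'$ chosen below. We use \eqref{eq:g} and \eqref{eq:gdelta}--\eqref{eq:splice}.
For $i\in I_-$,
\[
H_i\tilde u+E_i\ge\chi s_i+(1-\chi)E_i+\varepsilon H_ig_{\delta_0}>0 .
\]
For large $t$, $H_i\tilde u$ is a positive combination of sequences $(1-\delta)^t$, so it is definite of rate greater than $\mu$.
For $i\in I_+$,
\[
H_i\tilde u+E_i\ge\chi s_i-K\varepsilon\br t^{d_i}+K'\varepsilon H_ig .
\]
With $K'=(K+1)/c$, this is at least $\varepsilon\br t^{d_i}$ for $t\ge t_0$.
For $t<t_0$ we have $\chi=1$, so it is positive when $\varepsilon$ is small.
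As $H_i\tilde u=O(t^{d_i})$, the sequence $H_i\tilde u$ is definite of rate $1$.
Finally, the identity rows of \eqref{eq:splice} give $|u^*(t)-u(t)|\le2\varepsilon\br t^d$, and \eqref{eq:goal} follows.
\end{proof}

\begin{lemma}[All finite rates]\label{lem:all}
Let $\rate(x)<\Lambda<\infty$ and $Qx=0$, and let each $s_i=H_ix$ be positive.
Then $x$ is a limit in $\|\cdot\|_\Lambda$ of linear recurrent sequences $\tilde x$ such that $Q\tilde x=0$ and each $H_i\tilde x$ is positive and definite.
\end{lemma}
\begin{proof}
We use induction on the number of rows of $H$.
If there are none, Lemma~\ref{lem:eq}(b) applies.
Otherwise let $\lambda=\max_i\rate(s_i)$.
By Lemma~\ref{lem:eq}(a), $x$ is a sequence of rate at most $\lambda$ plus a sequence annihilated by $Q$ and $H$.
Lemma~\ref{lem:eq}(b) approximates the latter, so we may assume $\rate(x)=\lambda$.

Suppose $\lambda=0$, and apply (T) for $z\downarrow0$.
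If some $q_i$ are nonzero, let $c_iz^{a_i}$ be their lowest terms and put $W(t)=\sum_ic_is_i(t+a_i)>0$.
From $\sum_iq_is_i=0$ we get $W(t)\le C\sum_{j=1}^DW(t+j)$ for some $C$ and $D$.
Then $0<\|W\|_\theta\le C\sum_{j=1}^D\theta^j\|W\|_\theta<\infty$ for every $\theta>0$, which is false for small $\theta$.
So $(H_ih)(\theta)>0$ for all $i$ and some $\theta\in(0,\Lambda)$.
The sequences $x^{[T]}+\varepsilon h(\theta)\theta^t$, with $\varepsilon$ small and then $T$ large, have the required properties.

Suppose $\lambda>0$, and let $I$ be the set of rows of rate $\lambda$.
By Lemma~\ref{lem:eq}(a) there is $x'$ with $Qx'=0$, $H_ix'=s_i$ for $i\notin I$, and $\rate(x')<\mu<\lambda$ for some $\mu$.
Apply Lemma~\ref{lem:one} to $v=x-x'$ and the rows $I$, with $E_i=H_ix'$ and with the other rows appended to $Q$.
It gives $\tilde v$ close to $v$ with $H_i(\tilde v+x')(t)\ge c\mu^t$ for some $c>0$, all $i\in I$ and all $t$.
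Apply the induction hypothesis to $x'$ and the rows outside $I$, with $\mu$ in place of $\Lambda$.
If the resulting $\tilde x'$ is close enough to $x'$ in $\|\cdot\|_\mu$, then $\tilde x=\tilde v+\tilde x'$ has positive slack in the rows $I$.
These slacks are definite because $\rate(\tilde x')\le\mu<\rate(H_i\tilde v)$.
In the other rows $H_i\tilde x=H_i\tilde x'$.
\end{proof}

\subsection{Density and Completeness}\label{sec:complete}

From now on $H$ is again the slack matrix of the loop.
Apply (T) to $H$, with no equations, for $z\to+\infty$.
Call row $i$ \emph{free} if $H_ih\ne0$; then $H_ih$ has a positive leading coefficient.
For the other rows let $c_iz^{a_i}$, with $c_i>0$, be the leading term of $q_i$.
If $s=Hx\ge0$, then $\sum_iq_is_i=0$.
As in~\cite[Section~3.2]{WT26}, it follows that $W(t)=\sum_{i\text{ not free}}c_is_i(t+a_i)$ satisfies
\begin{equation}\label{eq:W}
W(t)\le C\sum_{j=1}^DW(t-j)\qquad(t\ge D),
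\end{equation}
where $D\ge1$ bounds the $a_i$ and $C$ depends only on the $q_i$.

\begin{theorem}[Density]\label{thm:density}
For every linear lasso program over the reals, every run of the loop is a pointwise limit of tame runs.
If the run is $O(t^d\lambda^t)$ with $d\in\N$ and $\lambda>0$, the tame runs can be chosen to be $O(t^d\lambda^t)$.
\end{theorem}
\begin{proof}
It suffices to approximate a run $x$ by admissible sequences, since we can divide by the last coordinate at the end.

We first make the rate finite while keeping any given prefix.
By \eqref{eq:W}, the slacks of the rows that are not free have finite rate.
Both parts of Lemma~\ref{lem:eq}, applied to these rows, give for any $T$ a sequence $x'$ of finite rate that has the same slacks in these rows and agrees with $x$ on $[0,T]$.
Let $p(t)=1_{t\ge T}\Lambda^t$ with $\Lambda>\rate(x')$ large.
For every free row, $(H_ih)(\sigma)p$ is nonnegative, and for $t\ge T$ it is a positive multiple of $\Lambda^t$.
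So $x'+Kh(\sigma)p$ is admissible for large $K$.
It has finite rate and agrees with $x$ before time $T-\deg h$.

Now let $\rate(x)<\Lambda<\infty$, and replace $x$ by $x+\varepsilon\sum_{j\ge1}\Lambda^{-j}\sigma^jx$ with $\varepsilon>0$ small.
This sequence is admissible and has finite rate.
Each of its slacks is either positive throughout, or positive before some time $T_i\ge0$ and zero from then on.
The strict rows are of the first kind.
Apply Lemma~\ref{lem:all} to the rows of the first kind, with $Q$ consisting of the rows $z^{T_i}H_i$ for the second kind.
A sufficiently close approximation also keeps the finitely many positive slacks of the second kind positive.
It is therefore admissible, linear recurrent, and has definite slacks.

For the growth bound, add variables $\nu_0,\dots,\nu_d$ that are updated by a Jordan block with eigenvalue $\lambda$.
Along every run of these variables, $\nu_0$ is $\lambda^t$ times a polynomial of degree at most $d$, and every such polynomial occurs.
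Add the guard $|x|\le\nu_0$, which is a conjunction of linear inequalities.
The given run lifts to this loop with $\nu_0=K\br t^d\lambda^t$.
Approximate the lifted run and drop the new variables.
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
Let $P$ be a linear lasso program over the reals, and let $S$ be the range of its stem.
\begin{enumerate}[(a)]
\item If $S$ meets the relative interior of $\NT$, then $P$ has a rotating geometric nontermination argument.
\item If $S$ meets the relative interior of $\NT_{d,\lambda}$, then $P$ has such an argument whose execution is $O(t^d\lambda^t)$.
\item If $S$ is open, it suffices in (a) and (b) that $S$ meets $\NT$ and $\NT_{d,\lambda}$, respectively.
\end{enumerate}
\end{theorem}
\begin{proof}
The initial states of tame runs form a convex subset of $\NT$, which is dense by Theorem~\ref{thm:density}.
Convex sets with the same closure have the same relative interior~\cite[Theorem~6.3]{Rockafellar70}.
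So every state in the relative interior of $\NT$ starts a tame run, and Lemma~\ref{lem:tame} gives (a).
The same reasoning for tame runs that are $O(t^d\lambda^t)$ gives (b).
Part (c) holds because the relative interior of a convex set is dense in it.
\end{proof}

Without a stem, neither prefix nor rotation is needed.

\begin{corollary}\label{cor:loop}
If a linear loop program, possibly with strict inequalities, has an infinite execution, then it has a rotation-free argument with $T=0$.
If it has an infinite execution that is $O(t^d\lambda^t)$, the argument can be chosen to represent such an execution.
\end{corollary}
\begin{proof}
Take an argument from Theorem~\ref{thm:complete}(c) and average each $\vec y_j$ over the Haar measure of $G$.
The measure is invariant under $w\mapsto\omega w$, so the averages satisfy (point) and (ray).
Divide them by the last coordinate of the average of $\vec y_k$, which is positive by (point), and start in the resulting state.
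For the growth bound, do this in the extended loop from the proof of Theorem~\ref{thm:density}.
\end{proof}

For nonstrict inequalities this recovers the existence of an exponential-polynomial run with positive rates~\cite{KOW26}.
It also contains the theorem of~\cite{LH14}: a bounded run of this form converges, and if $\loopt$ is closed, its limit is a fixed point.

\begin{example}\label{ex:boundary}
The relative interior in Theorem~\ref{thm:complete} cannot be replaced by the whole set.
In Example~\ref{ex:running}, put $c^*(a_0,b_0)=\sum_{t\ge0}2^{-t}|a_t|$.
Every run has $c_t\ge|a_t|+c_{t+1}/2$ and $c_t\ge0$, hence $c_t\ge c^*(a_t,b_t)$.
Conversely, if $c_0\ge c^*(a_0,b_0)$, then $c_t=c^*(a_t,b_t)$ for $t\ge1$ defines a bounded run. So
\[
\NT=\NT_{0,1}=\{(a,b,c):c\ge c^*(a,b)\},
\]
and every state with $c>c^*(a,b)$ has an argument with a bounded execution.

From a state with $c=c^*(a,b)$ there is exactly one run, and it satisfies $c_t-c_{t+1}/2=|a_t|$.
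Suppose $(a,b)\ne0$.
The number $\omega=(3+4\mathrm i)/5$ is not a root of unity, and all even Fourier coefficients of $|\cos|$ are nonzero.
By equidistribution, $|a_t|\omega^{-2jt}$ has a nonzero mean for every $j\in\Z$.
A bounded linear recurrent sequence has only finitely many such frequencies.
Hence the only run from this state is not linear recurrent.
\end{example}

\section{Termination from a Given State}

To decide termination we also need a certificate for the states outside $\NT$.
The next lemma is the real counterpart of a compactness theorem of Wang and Tan for integer states; see~\cite{WT26} and~\cite[Lemma~7]{ZZG26}.
We use their idea of repairing inequalities by a homogeneous solution.

\begin{lemma}\label{lem:koenig}
Suppose $\loopt$ has only nonstrict inequalities, and let $\NT^{(k)}$ be the closed polyhedron of states from which $k$ iterations are possible.
Then $\NT=\bigcap_k\NT^{(k)}$.
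\end{lemma}
\begin{proof}
Let $x_0$ start paths of every finite length $k$.
Extend the slacks $s$ of such a path by zero to negative times.
Since $\sum_iq_iH_i=0$, the sequence $\sum_iq_is_i$ vanishes for $0\le t<k-D$, and its values at negative times depend only on $x_0$.
Hence \eqref{eq:W} holds for all integers $t<k-D$ after adding to its right side a constant that is independent of the path.
Also $W(t)=0$ for $t<-D$.
So for each row that is not free and each $t$, the slack $s_i(t)$ stays bounded as $k\to\infty$.
Along a subsequence, all these slacks converge to limits $s^*_i(t)\ge0$.

Consider the equations $x(0)=(x_0,1)$ and $H_ix(t)=s_i^*(t)$ for the rows that are not free.
Projections of polyhedra are closed, so up to any finite horizon these equations have a solution that also satisfies the free rows.
For each $j$, the prefixes of length $j$ that extend to a solution of the equations up to horizon $k$ form a decreasing chain of nonempty affine spaces.
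The chain stabilizes at a space $\mathcal A_j$.
Every element of $\mathcal A_j$ extends to one of $\mathcal A_{j+1}$, and hence to an infinite solution.
So the equations have an infinite solution $x$ that satisfies the free rows for $t\le\deg h$.

Let $p(t)=0$ for $t\le\deg h$.
The polynomials $H_ih$ of the free rows have positive leading coefficients.
We can therefore choose the later values of $p$ successively so that, for each free row, $(H_ih)(\sigma)p$ is nonnegative everywhere and at least $|H_ix|$ for $t>\deg h$.
Then $x+h(\sigma)p$ is a run from $x_0$.
The other inclusion is clear.
\end{proof}

\begin{corollary}\label{cor:decide}
Consider linear lasso programs over the reals with rational coefficients and nonstrict inequalities.
\begin{enumerate}[(a)]
\item There is an algorithm for termination that never answers wrongly and that halts whenever $S$ is bounded, except possibly when $S$ meets $\NT$ but not its relative interior.
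In particular, it decides termination from every rational state outside the relative boundary of $\NT$.
\item If $\NT\ne\emptyset$, the distance in the maximum norm from a given rational state to $\NT$ can be computed to any precision.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), search in parallel for a shape that admits an argument and for a $k$ with $S\cap\NT^{(k)}=\emptyset$.
If $S$ meets the relative interior of $\NT$, the first search succeeds by Theorem~\ref{thm:complete}.
If the compact set $S$ misses $\NT$, the second succeeds by Lemma~\ref{lem:koenig}.

For (b), the distances to the polyhedra $\NT^{(k)}$ converge from below to the distance to $\NT$, by Lemma~\ref{lem:koenig} and compactness.
By Theorems~\ref{thm:sound} and~\ref{thm:complete}(c), the distance is less than a rational $R$ exactly when there is an argument that starts in the open cube of radius $R$ around the state.
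Enumerating radii and shapes gives upper bounds that converge as well.
\end{proof}

\section{Discussion}

\subsection{Recurrence Sets and the Size of Arguments}

Every argument yields a semialgebraic recurrence set in the sense of~\cite{GHMRX08}.
It consists of $x_0,\dots,x_T$ and of all states $x$ with $(x,1)=\sum_jc_j\vec y_j(w)$ for some $w\in G$ and $c\ge0$ with $c_k>0$.
The proof of Theorem~\ref{thm:sound} supplies the successors.
Thus semialgebraic recurrence sets cover the relative interior of $\NT$.

No single such set suffices in general.
The convex function $c^*$ of Example~\ref{ex:boundary} fails to be differentiable exactly on the infinitely many lines $a_t=0$, so $\NT$ is not semialgebraic.
The states that have an argument of a given shape do form a semialgebraic set.
Hence infinitely many shapes are needed even for this one loop.
Our proof gives no bound on the shape in terms of the distance to the boundary, and so no bound on the running time in Corollary~\ref{cor:decide}.

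\subsection{Other Domains}

Our completeness results concern real states, and they use convexity throughout.
Over the integers, nontermination of linear loops is $\Sigma^0_2$-complete~\cite{ZZG26}.
There, no class of effectively checkable finite arguments can be both sound and complete, even without a stem.

\begin{thebibliography}{99}
\small

\bibitem{ABGV22}
S.~Akshay, H.~Bazille, B.~Genest, and M.~Vahanwala.
On robustness for the Skolem, Positivity and Ultimate Positivity problems.
arXiv:2211.02365.

\bibitem{Braverman06}
M.~Braverman.
Termination of integer linear programs.
In \emph{CAV}, 2006.

\bibitem{GLOW24}
Q.~Guilmant, E.~Lefaucheux, J.~Ouaknine, and J.~Worrell.
The 2-dimensional constraint loop problem is decidable.
In \emph{ICALP}, 2024. arXiv:2405.12992.

\bibitem{GHMRX08}
A.~Gupta, T.~A. Henzinger, R.~Majumdar, A.~Rybalchenko, and R.-G. Xu.
Proving non-termination.
In \emph{POPL}, 2008.

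\bibitem{KOW26}
T.~Karimov, J.~Ouaknine, and J.~Worrell.
Termination is decidable for linear constraint loops over the reals.
arXiv:2612.11770, 2026.

\bibitem{LH14}
J.~Leike and M.~Heizmann.
Geometric series as nontermination arguments for linear lasso programs.
arXiv preprint, May 2014.

\bibitem{LH18}
J.~Leike and M.~Heizmann.
Geometric nontermination arguments.
In \emph{TACAS}, 2018. arXiv:1609.05207.

\bibitem{LO22}
Z.~Liu and N.~Ozay.
On the convergence of the backward reachable sets of robust controlled invariant sets for discrete-time linear systems.
arXiv:2207.04726.

\bibitem{Malgrange56}
B.~Malgrange.
Existence et approximation des solutions des \'equations aux d\'eriv\'ees partielles et des \'equations de convolution.
\emph{Annales de l'Institut Fourier}, 6:271--355, 1956.

\bibitem{Neumann21}
E.~Neumann.
Decision problems for linear recurrences involving arbitrary real numbers.
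arXiv:2008.00583.

\bibitem{OW14}
J.~Ouaknine and J.~Worrell.
Positivity problems for low-order linear recurrence sequences.
In \emph{SODA}, 2014.

\bibitem{Rockafellar70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{RT16}
M.~Rungger and P.~Tabuada.
Computing robust controlled invariant sets of linear systems.
arXiv:1601.00416.

\bibitem{Tarski51}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}.
University of California Press, 1951.

\bibitem{Tiwari04}
A.~Tiwari.
Termination of linear programs.
In \emph{CAV}, 2004.

\bibitem{Tucker56}
A.~W. Tucker.
Dual systems of homogeneous linear relations.
In \emph{Linear Inequalities and Related Systems}, pages 3--18. Princeton University Press, 1956.

\bibitem{WT26}
X.~Wang and H.~Tan.
The arithmetic of nontermination in linear constraint loops.
arXiv:2612.23692, 2026.

\bibitem{ZZG26}
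Y.~Zhao, T.~Zhao, and T.~Gan.
On the termination of linear constraint loops.
arXiv:2612.20477, 2026.

\end{thebibliography}

\end{document}
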